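\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Bias Bounds for Empirical Likelihood in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the finite sample bias of the empirical likelihood off-policy estimator of Karampatziakis, Langford and Mineiro, who bounded it by $10\sqrt{w_{\max}/N}+16w_{\max}/N$. For any sequence of logging policies fixed in advance, we show that the bias is at most $6w_{\max}/N$, and at most a universal constant times $w_{\max}^3/(\omega N^2)$, where $\omega$ is the average variance of the importance weights. We give the exact $N^{-2}$ coefficient with a non-asymptotic remainder, and a lower bound that matches in $N$, $\omega$ and $w_{\max}$. For adaptive logs we prove the bound $\frac12\sqrt{\omega/N}$, whose constant is optimal within a factor of two, and identify the leading term of the bias as a covariance. Finally, we show that a single policy update can force a bias of order $N^{-1/2}$ on every efficient estimator that ignores the order of the data.
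\end{abstract}

\section{Introduction}

Before a contextual bandit policy is deployed, its advantage over the policy in production is usually estimated from logs. Importance weighting does this without bias, but its estimates are noisy and can lie far outside the range of the rewards. Karampatziakis, Langford and Mineiro~\cite{klm} used empirical likelihood (EL) to obtain an estimator that stays in range. Their main theorem bounds its bias, for $N$ rounds with importance weights at most $w_{\max}$, by
\begin{equation}\label{eq:klm}
10\sqrt{w_{\max}/N}+16\,w_{\max}/N .
\end{equation}
They also note that an almost sure bound on the conditional variance of the weights can replace $w_{\max}$ under the root. In either form the bound exceeds the standard deviation of plain importance weighting. Is the bias really that large? If not, what is its order? Does it matter whether the logging policy was learning while it collected the data?

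In section~\ref{sec:fixed} we show that for non-adaptive logs the bias decays as $N^{-2}$, and in section~\ref{sec:lower} that our bound is tight. Section~\ref{sec:adaptive} treats adaptive logs, under exactly the assumptions of~\cite{klm}. Section~\ref{sec:order} shows that the rate $N^{-1/2}$ cannot be improved there, so the faster rates require a restriction on adaptivity.

Our contributions are as follows.
\begin{itemize}
\item For non-adaptive logs we remove the leading term of \eqref{eq:klm}. The logging policy may change every round, and no lower bound on the variance of the weights or on $N$ is needed.
\item We show that the worst-case bias at weight variance $\omega$ has order $\min\{\sqrt{\omega/N},\,w_{\max}^3/(\omega N^2)\}$, and we compute the $N^{-2}$ term for every instance.
\item For adaptive logs we divide the leading constant of \eqref{eq:klm} by twenty and remove its second term. We also determine the bias up to $O(w_{\max}\log\log N/N)$.
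\item We prove that the slow rate under adaptivity is shared by all symmetric efficient estimators.
\end{itemize}

\section{Related Work}

The inverse propensity estimator~\cite{ht} is unbiased, and remains so when a fixed baseline is subtracted from the rewards; see~\cite{ju} for differences of policy values. On i.i.d.\ data the self-normalized estimator has bias $O(\E[w^2]/N)$~\cite{agapiou}, and $1/N$ is in general the exact order~\cite{delig}. Jeunen and Gupta~\cite{jg} show that the best baseline asymptotically dominates self-normalization. They note that estimating this baseline introduces a bias of order $1/N$, which cross-fitting removes. Baseline estimators can leave the range of the target, however. We show that EL attains the variance of the best baseline to first order, with bias $O(N^{-2})$ and no sample splitting.

EL with moment constraints is developed in~\cite{owen,ql} and applied to off-policy evaluation in~\cite{klm,ku,ogb}. Its first-order connection with control variates is classical~\cite{sg}. The closest result on its bias is that of Newey and Smith~\cite{ns}. Their formula for the $1/N$ bias of EL vanishes when one estimates a mean given a known auxiliary mean, so the cancellation of that term is their discovery. It concerns a stochastic expansion under a fixed i.i.d.\ law as $N\to\infty$. We bound the actual expectation at every $N$, uniformly over laws that may vary between rounds, including the samples on which the dual variable reaches its constraint. We also find the next term and matching lower bounds. We know of no earlier finite sample improvement of \eqref{eq:klm}.

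Adaptive sampling is known to bias the sample means of bandit arms~\cite{nie,srr,wcl}, and covariance formulas for that bias appear in~\cite{srr}. The effect studied here is different: it survives importance weighting, and enters through the baseline that EL implicitly fits.

\section{Notation and Warm-up}

We use the model of~\cite{klm}. Contexts $x_n$ and reward vectors with entries in $[0,1]$ are drawn i.i.d. In round $n\le N$ a logging policy $h_n$ draws an action $a_n$ and receives its reward $r_n$. The policy $h_n$ may depend on earlier rounds, and $\E_n$ denotes expectation given those rounds. The log is \emph{non-adaptive} if $h_1,\dots,h_N$ are fixed in advance. Its rounds are then independent, though not necessarily identically distributed.

The target policy satisfies $\pi\ll h_n$. The weights $w_n=\pi(a_n|x_n)/h_n(a_n|x_n)$ satisfy $\E_n[w_n]=1$ and lie in a known interval $[w_{\min},w_{\max}]$, where $0\le w_{\min}<1<w_{\max}$. Put
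\[
L=\max(w_{\max}-1,\,1-w_{\min}),\qquad \omega=\frac1N\sum_n\E[(w_n-1)^2].
\]
Then $\omega\le(w_{\max}-1)(1-w_{\min})\le L\le w_{\max}$. With $V$ denoting expected reward, the quantity to be estimated is $R=V(\pi)-\frac1N\sum_nV(h_n)$.

Let $\beta^*$ maximize $\sum_n\log(1+\beta(w_n-1))$ subject to $1+\beta(w-1)\ge0$ for all $w\in[w_{\min},w_{\max}]$, with $\beta^*=0$ if every $w_n$ equals $1$. For a fixed $\rho\in[0,1]$, the estimators of~\cite{klm} are
\[
\hat R=\frac1N\sum_n\frac{(w_n-1)(r_n-\rho)}{1+\beta^*(w_n-1)},\qquad
\hat V=\rho+\frac1N\sum_n\frac{w_n(r_n-\rho)}{1+\beta^*(w_n-1)} .
\]
The bias is $B=\E[\hat R-R]$, and \eqref{eq:klm} is a bound on $|B|$. If $\omega=0$ then $\hat R=R=0$, so we assume $\omega>0$.

We compare $\hat R$ with the baseline estimators $U(c)$, and single out one baseline $c_N$:
\[
U(c)=\frac1N\sum_n(w_n-1)(r_n-c),\qquad
c_N=\frac{\sum_n\E_n[(w_n-1)^2r_n]}{\sum_n\E_n[(w_n-1)^2]}\in[0,1],
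\]
with $0/0=1/2$. For constant $c$ we have $\E[U(c)-R]=0$. For a non-adaptive log, $c_N$ is the constant that minimizes $\Var\,U(c)$. Throughout, $C$ is a universal positive constant that may change between occurrences, and $\|\cdot\|_p$ is the $L^p$ norm.

\subsection{Pedagogical Example}

Let $\pi$ be deterministic, and let a fixed logging policy agree with it with probability $p\in(0,1)$ in every context. Take $w_{\min}=0$ and $w_{\max}=1/p$. Solving for $\beta^*$ gives
\[
\hat R=(1-p)\,(\bar r_{\text{agree}}-\bar r_{\text{disagree}}),
\]
where the bars are average rewards over the two kinds of rounds and an empty average is replaced by $\rho$. Bias arises only from empty averages, so $|B|\le p^N+(1-p)^N$.

The proof of \eqref{eq:klm} cannot detect this. It passes through $\E|\hat R-U(\rho)|$, which is typically of order $N^{-1/2}$ even here. Comparing with $U(c_N)$ instead gives order $1/N$. Going below $1/N$ requires tracking cancellation inside the expectation.

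\section{Finite Sample Bias}

\subsection{Non-Adaptive Logs}\label{sec:fixed}

The leading coefficient is expressed through the law of the data tilted by $(w-1)^2$:
\[
\widetilde\E[f(w,r)]=\frac1{N\omega}\sum_n\E[(w_n-1)^2f(w_n,r_n)].
\]
Writing $d=w-1$, define
\[
\Gamma=\widetilde\Cov\Bigl(r,\ d^3-\widetilde\E[d]\,d^2-\widetilde\Var(d)\,d\Bigr).
\]
The following theorem is proved in appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
For every non-adaptive log and every $N\ge1$,
\begin{align}
|B|&\le\min\left\{\frac12\sqrt{\frac\omega N},\ \frac{6L}{N},\ \frac{CL^3}{\omega N^2}\right\},\label{eq:main}\\
\left|B+\frac{\Gamma}{\omega N^2}\right|&\le\frac{CL^4}{\omega^{3/2}N^{5/2}},\label{eq:exact}\\
\|\hat R-U(c_N)\|_2&\le\frac{12L}{N}.\label{eq:l2}
\end{align}
If $N\omega\ge L^2$, then also
\begin{equation}\label{eq:value}
|\E\hat V-V(\pi)|\le C\sqrt{1+\frac1\omega}\;\frac{L^3}{\omega N^2}+8\exp\left(-\frac{N\omega}{20L^2}\right).
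\end{equation}
\end{theorem}

When $\omega$ is comparable to $w_{\max}$, which is the hardest case for importance weighting, \eqref{eq:main} has order $(w_{\max}/N)^2$. This is the fourth power of the leading term of \eqref{eq:klm}. Inequality \eqref{eq:l2} gives a finite sample guarantee on the mean squared error:
\[
\|\hat R-R\|_2\le\min_{c\in\mathbb R}\|U(c)-R\|_2+12L/N .
\]

\subsection{A Matching Lower Bound}\label{sec:lower}

Each of the three terms in \eqref{eq:main} is attained up to a constant, as we show in appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $w_{\min}=0$, $w_{\max}\ge2$ and $\rho\in[0,1]$. If $0<\omega\le L/2$ and $N\ge C(\omega+1/\omega)$, there is a problem with a single logging policy and weight variance $\omega$ for which
\[
|B|\ge\frac1C\min\left\{\sqrt{\frac\omega N},\ \frac{L^3}{\omega N^2}\right\}.
\]
For every $N\ge CL$ there is a problem with a single logging policy for which $|B|\ge L/(CN)$.
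\end{theorem}

The transition occurs at $N\asymp L^2/\omega$. Below it, $\beta^*$ can reach its constraint with constant probability, and the default reward $\rho$ then affects the estimate. Above it, the worst-case rate passes directly from $N^{-1/2}$ to $N^{-2}$. The order $L/N$ is attained at the transition.

\subsection{Adaptive Logs}\label{sec:adaptive}

We now allow arbitrary dependence of $h_n$ on the past. Let $\bar w=\frac1N\sum_nw_n$. Appendix~\ref{app:adaptive} proves the following.

\begin{theorem}\label{thm:adaptive}
For every log and every $N\ge1$,
\[
|B|\le\frac12\sqrt{\frac\omega N}
\qquad\text{and}\qquad
\bigl|B+\Cov(\bar w,c_N)\bigr|\le\frac{CL\log\log(16N)}{N}.
\]
\end{theorem}

The covariance is at most $\sqrt{\Var(c_N)\,\omega/N}$ in absolute value. Hence, for fixed $L$, the bias is $o(N^{-1/2})$ whenever the best baseline $c_N$ converges in probability to a constant.

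\subsection{The Importance of Order}\label{sec:order}

Call a sequence of estimators $\tilde R_N$ \emph{symmetric} if each is a permutation-invariant function of the pairs $(w_n,r_n)$. Call it \emph{efficient} if $\|\tilde R_N-U(c_N)\|_2=o(N^{-1/2})$ under i.i.d.\ sampling from each finitely supported law on $[w_{\min},w_{\max}]\times[0,1]$ with $\E w=1$ and $\Var\,w>0$. By \eqref{eq:l2}, $\hat R$ has both properties. So does $U$ evaluated at the empirical version of $c_N$.

Let $\varphi_0=0.3989\ldots$ be the standard normal density at zero. The next theorem is proved in appendix~\ref{app:order}.

\begin{theorem}\label{thm:order}
Let $w_{\min}=0$, $w_{\max}\ge2$ and $0<\omega\le L/4$. There is a two-action problem with two logging policies, each of weight variance $\omega$, with the following properties.
\begin{enumerate}
\item[(i)] For even $N$, a rule that switches policy at most once, after round $N/2$, gives
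\[
|B|\ge\frac1{12}\sqrt{\frac\omega N}-\frac{12L}N .
\]
\item[(ii)] Under the same rule, every symmetric efficient estimator satisfies $\sqrt N\,\E[\tilde R_N-R]\to\varphi_0\sqrt{\omega/8}$ along even $N$.
\item[(iii)] A rule that may switch every round gives $\sqrt N B\to\frac23\varphi_0\sqrt\omega>0.265\sqrt\omega$.
\end{enumerate}
\end{theorem}

Taking $\omega=L/4$ shows that the order $\sqrt{w_{\max}/N}$ is correct for adaptive logs. By (iii), the constant $\frac12$ in Theorem~\ref{thm:adaptive} cannot be halved.

By (ii), an efficient estimator based on the pairs $(w_n,r_n)$ must use their order to do better. This is easy when updates are infrequent. Suppose the log consists of $K$ batches of predetermined sizes $N_k$, and the policies in each batch depend only on earlier batches. Compute the EL estimate $\hat R_k$ on each batch. Applying Theorem~\ref{thm:fixed} conditionally on the past shows that $\sum_k(N_k/N)\hat R_k$ has bias at most $6KL/N$. As an average of EL estimates, it also stays in range.

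\section{Conclusions}

On non-adaptive logs the EL estimator has worst-case bias of order $\min\{\sqrt{\omega/N},L^3/(\omega N^2)\}$ in the range of Theorem~\ref{thm:lower}, and it matches the best baseline up to $12L/N$ in root mean square. On adaptive logs its bias is governed by the covariance between the average weight and the best baseline, which one policy update can make of order $\sqrt{\omega/N}$. We have not optimized the universal constants, and we do not know whether the factor $\log\log N$ in Theorem~\ref{thm:adaptive} is necessary.

\begin{thebibliography}{99}
\bibitem{agapiou} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science}, 2017.
\bibitem{delig} G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514.
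\bibitem{freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.
\bibitem{hnw} Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.
\bibitem{ht} D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{JASA}, 1952.
\bibitem{jg} O. Jeunen and S. Gupta. Additive control variates dominate self-normalisation in off-policy evaluation. \emph{SIGIR}, 2026. arXiv:2602.14914.
\bibitem{ju} O. Jeunen and A. Ustimenko. $\Delta$-OPE: off-policy estimation with pairs of policies. \emph{RecSys}, 2024.
\bibitem{ku} N. Kallus and M. Uehara. Intrinsically efficient, stable, and bounded off-policy evaluation for reinforcement learning. \emph{NeurIPS}, 2019.
\bibitem{klm} N. Karampatziakis, J. Langford and P. Mineiro. Empirical likelihood for contextual bandits. \emph{NeurIPS}, 2020. arXiv:1906.03323.
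\bibitem{ns} W. K. Newey and R. J. Smith. Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica}, 72:219--255, 2004.
\bibitem{nie} X. Nie, X. Tian, J. Taylor and J. Zou. Why adaptively collected data have negative bias and how to correct for it. \emph{AISTATS}, 2018.
\bibitem{ogb} J. Ouyang, M. Gong and H. Bondell. Bayesian inference of contextual bandit policies via empirical likelihood. \emph{JMLR}, 27, 2026. arXiv:2602.10608.
\bibitem{owen} A. B. Owen. \emph{Empirical Likelihood}. Chapman and Hall/CRC, 2001.
\bibitem{ql} J. Qin and J. Lawless. Empirical likelihood and general estimating equations. \emph{Annals of Statistics}, 1994.
\bibitem{rosenthal} H. P. Rosenthal. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel Journal of Mathematics}, 1970.
\bibitem{srr} J. Shin, A. Ramdas and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? \emph{NeurIPS}, 2019.
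\bibitem{sg} R. Szechtman and P. W. Glynn. Constrained Monte Carlo and the method of control variates. \emph{Winter Simulation Conference}, 2001.
\bibitem{wcl} L. Wang, Y. Chen and J. Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.
\end{thebibliography}

\appendix

\section{Derivation of Pathwise Bounds}

All the proofs use the rescaled quantities
\[
X_n=\frac{w_n-1}L\in[-1,1],\qquad \beta=L\beta^*,\qquad b=\min(|\beta|,1),\qquad y_n=\frac{X_n}{1+\beta X_n},
\]
\[
S=\sum_nX_n,\quad Q=\sum_nX_n^2,\quad Y=\sum_ny_n,\quad M(c)=\sum_nX_n^2(r_n-c),\quad T(c)=\frac NL\bigl(\hat R-U(c)\bigr).
\]
We also write $m=\E Q=\E S^2=N\omega/L^2$. The objective is finite at zero, so $1+\beta X_n>0$ and $X_ny_n\ge0$. Part (a) of the next lemma is an equality version of Lemma~1 of~\cite{klm}.

\begin{lemma}\label{lem:path}
For every sample and every $c\in[0,1]$:
\begin{enumerate}
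\item[(a)] $\beta Y\ge0$, $Y=0$ if $b<1$, and $|S|=|Y|+|\beta|\sum_nX_ny_n$;
\item[(b)] $\hat R=U(\hat c)$ for some $\hat c\in[0,1]$, and hence $|T(c)|\le|S|$;
\item[(c)] $|T(c)|\le b\,(|M(c)|+|S|)$;
\item[(d)] $bQ\le2|S|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The point $\beta$ maximizes $t\mapsto\sum_n\log(1+tX_n)$ over an interval containing $[-1,1]$, and $Y$ is the derivative there. This gives the first two claims. Summing the identity
\begin{equation}\label{eq:y}
y_n=X_n-\beta X_ny_n
\end{equation}
gives $S=Y+\sum_n\beta X_ny_n$, and the terms on the right have a common sign.

(b) By \eqref{eq:y},
\[
\sum_ny_n(r_n-\rho)=\sum_nX_nr_n-\Bigl(Y\rho+\sum_n\beta X_ny_nr_n\Bigr).
\]
By (a), the bracket is $S\hat c$ for a convex combination $\hat c$ of $\rho,r_1,\dots,r_N$. Thus $T(c)=S(c-\hat c)$.

(c) If $b=1$, use (b). Otherwise $Y=0$, so $\rho$ can be replaced by $c$ in $\hat R$. Using \eqref{eq:y} twice,
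\begin{equation}\label{eq:T}
T(c)=-\beta\sum_nX_n(r_n-c)y_n=-\beta M(c)+\beta^2\sum_nX_n^2y_n(r_n-c).
\end{equation}
The last term has absolute value at most $\beta^2\sum_nX_ny_n\le b|S|$.

(d) By (a), $|S|\ge|\beta|Q/(1+|\beta|)\ge bQ/2$.
\end{proof}

Part (b) gives $\hat R-U(\frac12)=(\bar w-1)(\frac12-\hat c)$. Therefore, for every log,
\begin{equation}\label{eq:half}
|B|\le\tfrac12\E|\bar w-1|\le\tfrac12\sqrt{\omega/N}.
\end{equation}

We will use two classical inequalities. Freedman's inequality~\cite{freedman} applies to a sum $Z$ of martingale differences bounded by $1$ in absolute value, whose conditional variances sum to at most a random variable $\Sigma$. It states that
\begin{equation}\label{eq:freedman}
\Pr(|Z|\ge x,\ \Sigma\le v)\le2\exp\left(-\frac{x^2}{2v+2x/3}\right).
\end{equation}
Rosenthal's inequality~\cite{rosenthal} states that for independent centered $\xi_n$ and $p\ge2$,
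\[
\E\Bigl|\sum_n\xi_n\Bigr|^p\le C_p\Bigl[\Bigl(\sum_n\E\xi_n^2\Bigr)^{p/2}+\sum_n\E|\xi_n|^p\Bigr].
\]

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

In this section the log is non-adaptive, $T=T(c_N)$ and $M=M(c_N)$. Thus $B=(L/N)\E T$ and $\E M=0$. Lemma~\ref{lem:path}(d) and $b\le1$ give
\begin{equation}\label{eq:b}
bm\le2|S|+|Q-m| .
\end{equation}
This controls the dual variable without requiring the empirical variance to be bounded below.

\begin{lemma}\label{lem:first}
$\E|T|\le6$ and $\|T\|_2\le12$.
\end{lemma}

\begin{proof}
Each of $S$, $Q-m$ and $M$ is a sum of independent centered variables bounded by $1$, with total variance at most $m$. For $M$, note that $X_n^2(r_n-c_N)$ lies in $[-c_N,1-c_N]$, an interval of length one. By \eqref{eq:b}, $\|b\|_2\le3/\sqrt m$. Lemma~\ref{lem:path}(c) and Cauchy--Schwarz give $\E|T|\le(3/\sqrt m)(2\sqrt m)=6$.

If $m\ge1$, each of the three sums has fourth moment at most $3m^2+m\le4m^2$. Hence
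\[
\|T\|_2\le\|b\|_4(\|M\|_4+\|S\|_4)\le\frac{3\sqrt{2m}}m\cdot2\sqrt{2m}=12 .
\]
If $m<1$, then $\|T\|_2\le\|S\|_2<1$.
\end{proof}

\begin{lemma}\label{lem:second}
Let $m\ge1$. Let $F_n$ be a function of round $n$, with $|F_n|\le1$ and $\sum_n\E[F_nX_n]=0$. Put
\[
\mu_k=\frac1m\sum_n\E X_n^k,\qquad \alpha_k=\frac1m\sum_n\E[F_nX_n^{k-1}],\qquad \Theta=-\one\{b<1\}\,\beta\sum_nF_ny_n ,
\]
and $\Gamma_0=\alpha_5-\mu_3\alpha_4-(\mu_4-\mu_3^2)\alpha_3$. Then $|\Gamma_0|\le3$,
\[
\Bigl|\E\Theta+\frac{\Gamma_0}m\Bigr|\le Cm^{-3/2},\qquad\text{and}\qquad \E\bigl[|S|\one\{b=1\}\bigr]\le Cm^{-3/2}.
\]
\end{lemma}

\begin{proof}
We have $\mu_2=1$, $\alpha_2=0$, and $|\mu_k|,|\alpha_k|\le1$ for $k\ge3$. In particular $|\Gamma_0|\le3$.

\emph{Step 1: orders of magnitude.} Write $Z=O_k$ if $\|Z\|_p\le C_pm^{-k/2}$ for every finite $p\ge1$, with constants independent of the problem. By H\"older's inequality, $O_jO_k=O_{j+k}$.

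Call $\frac1m\sum_n\xi_n$ a \emph{basic sum} if each $\xi_n$ is a centered function of round $n$, $|\xi_n|\le C$, and $\sum_n\E\xi_n^2\le Cm$. By Rosenthal's inequality a basic sum is $O_1$. For $k\ge2$ let
\[
u=\frac Sm,\qquad P_k=\frac1m\sum_nX_n^k,\qquad A_k=\frac1m\sum_nF_nX_n^{k-1},
\]
\[
z_k=P_k-\mu_k-\mu_{k+1}u,\qquad f_k=A_k-\alpha_k-\alpha_{k+1}u .
\]
Then $u,z_k,f_k$ are basic sums. Independence gives $\E[uP_k]=\mu_{k+1}/m$ and $\E[uA_k]=\alpha_{k+1}/m$, so
\begin{equation}\label{eq:orth}
\E u^2=1/m,\qquad \E[uz_k]=\E[uf_k]=0 .
\end{equation}
By \eqref{eq:b}, $\gamma=\operatorname{sign}(\beta)\,b$ is $O_1$. Also $\one\{b=1\}\le b^k=O_k$ for each fixed $k$. Thus $|S|\one\{b=1\}\le m|u|b^4=mO_5$, which proves the last claim of the lemma.

\emph{Step 2: expanding the dual variable.} Iterating \eqref{eq:y},
\[
y_n=X_n-\beta X_n^2+\beta^2X_n^3-\beta^3X_n^4+\beta^4X_n^4y_n .
\]
On $\{b<1\}$ we have $\beta=\gamma$, $Y=0$, and $\frac1m\sum_n|\beta^4X_n^4y_n|\le b^3|u|$, by Lemma~\ref{lem:path}(a). Consequently
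\begin{align}
0&=u-\gamma P_2+\gamma^2P_3-\gamma^3P_4+O_4,\label{eq:score}\\
\Theta/m&=-\gamma A_2+\gamma^2A_3-\gamma^3A_4+\gamma^4A_5+O_5.\label{eq:theta}
\end{align}
These hold on the whole sample space, because the displayed polynomials are $O_0$ and $\one\{b=1\}=O_5$.

Substituting $P_k=\mu_k+\mu_{k+1}u+z_k$ in \eqref{eq:score} gives
\[
\gamma-u=-\gamma z_2+\gamma^2z_3+(\gamma-u)(\mu_3\gamma-\mu_4\gamma^2)+O_4 .
\]
The right side is $O_2$. Inserting $\gamma=u+O_2$ there gives $\gamma-u=-uz_2+O_3$. Inserting this in turn, and abbreviating
\[
z=z_2,\qquad f=f_2,\qquad g=z_3-\mu_3z_2,\qquad q=f_3-\alpha_3z_2,
\]
we obtain
\begin{equation}\label{eq:gamma}
\gamma=u-uz+uz^2+u^2g+O_4 .
\end{equation}

\emph{Step 3: expanding $\Theta$.} Substitute $A_k=\alpha_k+\alpha_{k+1}u+f_k$ in \eqref{eq:theta}. Since $\alpha_5\gamma^3(\gamma-u)=O_5$,
\[
\Theta/m=-\gamma f+\gamma^2f_3-\gamma^3f_4+(\gamma-u)(\alpha_3\gamma-\alpha_4\gamma^2)+O_5 .
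\]
By \eqref{eq:gamma}, up to $O_5$ errors,
\begin{align*}
-\gamma f&=-uf+uzf-uz^2f-u^2gf,\\
\gamma^2f_3-\gamma^3f_4&=u^2f_3-2u^2zf_3-u^3f_4,\\
(\gamma-u)(\alpha_3\gamma-\alpha_4\gamma^2)&=\alpha_3(-u^2z+2u^2z^2+u^3g)+\alpha_4u^3z .
\end{align*}
Adding these,
\begin{equation}\label{eq:poly}
\Theta/m=-uf+uzf+u^2q-u^2gf-2u^2zq-uz^2f+u^3(\alpha_3g+\alpha_4z-f_4)+O_5 .
\end{equation}

\emph{Step 4: taking expectations.} The first term of \eqref{eq:poly} has mean zero. The mean of a product of four basic sums is the sum, over the three pairings, of products of covariances, plus the joint fourth cumulant. The cumulant is additive over rounds, so it is $O(m^{-4}\cdot m)=O(m^{-3})$. By \eqref{eq:orth}, the last two products in \eqref{eq:poly} therefore have mean $O(m^{-3})$, and
\[
\E[u^2gf]=\frac{\E[gf]}m+O(m^{-3}),\qquad \E[u^2zq]=\frac{\E[zq]}m+O(m^{-3}).
\]

The cubic terms can be computed exactly, since only products within one round contribute. Let $v_n=\E X_n^2$. The summands of $mz$ and $mf$ are
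\[
\zeta_n=X_n^2-v_n-\mu_3X_n,\qquad \phi_n=F_nX_n-\E[F_nX_n]-\alpha_3X_n .
\]
Denote those of $mq$ by $\eta_n$, and put
\[
\kappa=\frac1m\sum_nv_n\E[X_n\phi_n]=\frac1m\sum_nv_n\E[(F_n-\alpha_3)X_n^2].
\]
The variables $z$, $g$, $q$ differ from $P_2$, $P_3-\mu_3P_2$, $A_3-\alpha_3P_2$, respectively, by affine functions of $u$. Such functions are orthogonal to $z$, $f$ and $q$. Hence
\begin{align*}
\E[u^2q]&=m^{-3}\sum_n\E[X_n^2\eta_n]=\frac{\E[P_2q]}m=\frac{\E[zq]}m,\\
\E[uzf]&=m^{-3}\sum_n\E[(X_n^3-\mu_3X_n^2-v_nX_n)\phi_n]=\frac{\E[gf]}m-\frac\kappa{m^2},\\
\E[zq]&=m^{-2}\sum_n\E[\zeta_n(F_n-\alpha_3)X_n^2]=\frac{\Gamma_0-\kappa}m .
\end{align*}
In the mean of \eqref{eq:poly} the terms in $\E[gf]$ cancel, and then so do those in $\kappa$:
\[
\frac{\E\Theta}m=-\frac\kappa{m^2}-\frac{\E[zq]}m+O(m^{-5/2})=-\frac{\Gamma_0}{m^2}+O(m^{-5/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
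Inequality \eqref{eq:half} and Lemma~\ref{lem:first} give \eqref{eq:l2} and the first two bounds in \eqref{eq:main}.

Take $F_n=X_n(r_n-c_N)$. With $X=d/L$ we have $c_N=\widetilde\E r$, $\mu_k=\widetilde\E X^{k-2}$ and $\alpha_k=\widetilde\Cov(r,X^{k-2})$. Thus $\Gamma_0=\Gamma/L^3$. By \eqref{eq:T} and Lemma~\ref{lem:path}(b), $|T-\Theta|\le|S|\one\{b=1\}$. For $m\ge1$, Lemma~\ref{lem:second} yields
\[
|\E T+\Gamma_0/m|\le Cm^{-3/2}\qquad\text{and}\qquad|\E T|\le C/m .
\]
For $m<1$ both follow from $|\E T|\le6$ and $|\Gamma_0|\le3$. Multiplying by $L/N$ proves \eqref{eq:exact} and completes \eqref{eq:main}.

For \eqref{eq:value}, let
\[
\Phi_n=w_n(r_n-\rho),\qquad \lambda=\frac1m\sum_n\E[\Phi_nX_n],\qquad \Lambda=L\sqrt{1+1/\omega}.
\]
Cauchy--Schwarz gives $|\lambda|\le\sqrt{N(1+\omega)/m}=\Lambda$. Since $\omega\le L^2$, we have $|\Phi_n|\le1+L|X_n|\le2\Lambda$. So Lemma~\ref{lem:second} applies to $F_n=(\Phi_n-\lambda X_n)/(3\Lambda)$. Because $\rho+\frac1N\sum_n\Phi_n$ is unbiased for $V(\pi)$,
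\[
N(\E\hat V-V(\pi))=\E\Xi,\qquad\text{where}\quad \Xi=\lambda S-\beta\sum_n\Phi_ny_n .
\]
On $\{b<1\}$ we have $S=\beta\sum_nX_ny_n$, so $\Xi=3\Lambda\Theta$. On every sample, $\beta y_n<1$ and $\sum_n\beta y_n\ge0$. Thus $\sum_n|\beta y_n|\le2N$, and Lemma~\ref{lem:path}(a) gives $|\Xi|\le2N+2\Lambda|S|$. By Lemma~\ref{lem:second},
\[
|\E\Xi|\le C\Lambda/m+2N\Pr(b=1).
\]
By \eqref{eq:b}, $b=1$ forces $|S|\ge m/3$ or $|Q-m|\ge m/3$. Hence \eqref{eq:freedman} gives $\Pr(b=1)\le4e^{-m/20}$. Dividing by $N$ proves \eqref{eq:value}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Every finitely supported law of $(w,r)$ with $\E w=1$ comes from a bandit problem with one context. Use one action per atom, let $h$ choose it with the probability of that atom, and set $\pi=wh$. It therefore suffices to specify laws. Here $L=w_{\max}-1\ge1$. We split at a universal constant $m_0\ge1$, chosen in the first case.

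\paragraph{The case $m\ge m_0$.} Let $\theta=\omega/(2L^2+3L)$. Give the atoms
\[
(w,r)=(1+L,\,1),\qquad(1+L/2,\,0),\qquad(0,\,\tfrac12)
\]
probabilities $\theta$, $4\theta$ and $3L\theta$. These sum to at most $5\omega/(3L)<1$; put the remaining mass on $(1,\frac12)$. Then $\E w=1$ and $\Var\,w=\omega$.

Under the tilted law the first two atoms each have mass $p=L/(2L+3)\ge1/5$, and $\widetilde\E r=\frac12$. Let $t$ and $v\le1-t^2$ be the tilted mean and variance of $X=d/L$. Then
\[
\frac\Gamma{L^3}=\frac p2\left(\frac78-\frac{3t}4-\frac v2\right)\ge\frac p2\left(\frac12\Bigl(t-\frac34\Bigr)^2+\frac3{32}\right)\ge\frac3{320}.
\]
By \eqref{eq:exact}, for a sufficiently large universal $m_0$,
\[
|B|\ge\frac{L^3}{\omega N^2}\left(\frac3{320}-\frac C{\sqrt m}\right)\ge\frac{L^3}{200\,\omega N^2}.
\]
This case used only $m\ge m_0$ and $\omega\le L/2$. For $N\ge2m_0L$ we may take $\omega=m_0L^2/N$, which gives $|B|\ge L/(200m_0N)$. This proves the last sentence of the theorem.

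\paragraph{The case $m<m_0$.} Let the reward be a constant $r_0\in\{0,1\}$ with $|r_0-\rho|\ge\frac12$. Let $w=1+\omega$ with probability $p=1/(1+\omega)$, and $w=0$ otherwise. Then $\Var\,w=\omega$, $R=0$, and
\[
\hat R=\frac{(r_0-\rho)G}N,\qquad\text{where}\quad G=\sum_n\frac{w_n-1}{1+\beta^*(w_n-1)} .
\]
The number $K$ of nonzero weights is binomial, with standard deviation $s=\sqrt{N\omega}/(1+\omega)$. The feasible interval for $\beta^*$ is $[-1/L,1]$.

If $K=N$, then $\beta^*=1$ and $G=Np\omega=s\sqrt{N\omega}$. This has probability $p^N\le e^{-N(1-p)}\le e^{-s^2}$.

If $K<N$, then $\beta^*<1$. By concavity, $G$ is the minimum of $0$ and the derivative of the objective at $-1/L$. That derivative is
\[
\frac{K\omega}{1-\omega/L}-\frac{N-K}{1+1/L}.
\]
It is affine in $K$, has slope at least $(1+\omega)/2$, and vanishes at $K=Np(1-\omega/L)=Np-s\sqrt m$. Combining the two possibilities,
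\[
-\E G\ge\sqrt{N\omega}\left[\tfrac12\Pr\bigl(K\le Np-s(\sqrt{m_0}+1)\bigr)-se^{-s^2}\right].
\]
By the Berry--Esseen theorem, the probability is within $C/s$ of the standard normal distribution function at $-\sqrt{m_0}-1$, which is a positive universal constant. Moreover $s^2\ge N/(2\omega+2/\omega)$. If the constant in the hypothesis on $N$ is large enough, the bracket is at least $1/C$. Hence $|B|\ge C^{-1}\sqrt{\omega/N}$. \qed

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

Let $\Sigma=\sum_n\E_nX_n^2\le N$. We use a standard peeling argument.

\begin{lemma}\label{lem:peel}
If $Z$ is as in \eqref{eq:freedman}, then $\E[Z^2/(1+\Sigma)]\le C\log\log(16N)$.
\end{lemma}

\begin{proof}
The events $\{2^{k-1}\le1+\Sigma\le2^k\}$, for $1\le k\le K=\lceil\log_2(N+1)\rceil$, cover the sample space. On the $k$th event apply \eqref{eq:freedman} with $x^2=t2^{k-1}$ and $v=2^k$. The exponent has magnitude at least $\min(t/8,\sqrt{t2^k}/2)$. Therefore
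\[
\Pr\left(\frac{Z^2}{1+\Sigma}\ge t\right)\le\min(1,2Ke^{-t/8})+2\sum_{k\ge1}e^{-\sqrt{t2^k}/2}.
\]
The integral of the right side over $t>0$ is $8\log(2K)+24$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The first claim is \eqref{eq:half}. For the second, $U(c_N)=U(0)-(\bar w-1)c_N$ gives
\[
B+\Cov(\bar w,c_N)=\frac LN\,\E T(c_N).
\]
Let $Z_1=Q-\Sigma$ and $Z_2=\sum_n(X_n^2r_n-\E_n[X_n^2r_n])$. By the definition of $c_N$, we have $M(c_N)=Z_2-c_NZ_1$. Lemma~\ref{lem:path}(d) gives $b(1+\Sigma)\le1+2|S|+|Z_1|$. Lemma~\ref{lem:path}(c) holds for each sample, so it applies to the random baseline $c_N$:
\[
|T(c_N)|\le\frac{(1+2|S|+|Z_1|)(|S|+|Z_1|+|Z_2|)}{1+\Sigma}\le C\,\frac{1+S^2+Z_1^2+Z_2^2}{1+\Sigma}.
\]
Each of $S$, $Z_1$, $Z_2$ is a sum of martingale differences bounded by $1$, with conditional variances summing to at most $\Sigma$. Lemma~\ref{lem:peel} now gives the result.
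\end{proof}

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

The context is a pair of independent fair bits, and both actions pay the first bit. Hence $R=0$ for every log. The policy $\pi$ always plays action $1$. For $j\in\{0,1\}$, the policy $h^j$ also plays action $1$, except in context $(j,1)$, where it does so with probability $1/(1+4\omega)$.

Let $\nu_j$ be the law of $(w,r)$ under $h^j$. The weight has the same law under both policies, with variance $\omega$ and maximum $1+4\omega\le w_{\max}$. So the weights are i.i.d.\ under any rule for choosing between them. Under $\nu_j$, the event $w\ne1$ implies $r=j$. It follows that $c_N$ is the fraction of rounds that use $h^1$.

Put $H_k=\sum_{n\le k}(w_n-1)$. The central limit theorem and boundedness of $H_k/\sqrt k$ in $L^2$ give
\begin{equation}\label{eq:clt}
\E(H_k)_+=\E(H_k)_-\sim\varphi_0\sqrt{k\omega}.
\end{equation}

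\paragraph{Part (i).} Use $h^1$ for $k=N/2$ rounds, and then switch to $h^0$ if and only if $H_k>0$. Then $c_N=1-\frac12\one\{H_k>0\}$, so
\begin{equation}\label{eq:switch}
\E U(c_N)=-\frac{\E[H_Nc_N]}N=\frac{\E(H_k)_+}{2N}=\frac{\E|H_k|}{4N}.
\end{equation}
Let $\E'$ and $\E''$ denote expectation under the non-adaptive laws $\nu_1^N$ and $\nu_1^k\times\nu_0^k$. The law of our log agrees with the first on $\{H_k\le0\}$ and with the second on $\{H_k>0\}$. For any estimator, therefore,
\begin{equation}\label{eq:split}
\E|\tilde R_N-U(c_N)|\le\E'|\tilde R_N-U(1)|+\E''|\tilde R_N-U(\tfrac12)| .
\end{equation}
For $\hat R$, the right side is at most $12L/N$ by Lemma~\ref{lem:first}.

If $k\omega\ge L^2$, then $\E H_k^4\le3(k\omega)^2+L^2k\omega\le4(k\omega)^2$. H\"older's inequality gives
\[
\E|H_k|\ge\frac{(\E H_k^2)^{3/2}}{(\E H_k^4)^{1/2}}\ge\tfrac12\sqrt{k\omega}.
\]
Since $8\sqrt2<12$, this and \eqref{eq:switch} prove (i). If $k\omega<L^2$, the right side of (i) is negative and there is nothing to prove.

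\paragraph{Part (ii).} By \eqref{eq:clt} and \eqref{eq:switch}, it suffices to show that both terms on the right of \eqref{eq:split} are $o(N^{-1/2})$. For the first, this follows from efficiency at $\nu_1$. For the second we compare with i.i.d.\ sampling from $\bar\nu=(\nu_0+\nu_1)/2$, whose best baseline is $\frac12$. General comparisons of this kind are developed in~\cite{hnw}; here a direct argument suffices.

Generate a sample from $\bar\nu^N$ by drawing a fair label $j$ for each round and then sampling from $\nu_j$. Let $K$ count the labels equal to $1$. Given $K=k$, the unordered sample has the same law as under $\nu_1^k\times\nu_0^k$. Since $\Delta=|\tilde R_N-U(\frac12)|$ is symmetric,
\[
\E''\Delta=\E_{\bar\nu}[\Delta\Psi],\qquad\text{where}\quad\Psi=\frac{\Pr(K=k\mid\text{sample})}{\Pr(K=k)} .
\]
The denominator is at least $1/\sqrt{2N}$.

Let $J\sim\mathrm{Bin}(N,3/8)$ count the observations equal to $(1,0)$. This atom has mass $\frac12$ under $\nu_1$ and $\frac14$ under $\nu_0$. Given the sample, the labels are independent, and those of these $J$ observations sum to a $\mathrm{Bin}(J,2/3)$ variable. Its point probabilities are at most $C/\sqrt{1+J}$, so the same bound holds for the numerator of $\Psi$. Since $\E[1/(1+J)]\le8/(3N)$, we get $\E_{\bar\nu}\Psi^2\le C$. Cauchy--Schwarz and efficiency at $\bar\nu$ give $\E''\Delta=o(N^{-1/2})$.

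\paragraph{Part (iii).} In round $n$ use $h^1$ if $H_{n-1}\le0$, and $h^0$ otherwise. Then $c_N=\frac1N\sum_n\one\{H_{n-1}\le0\}$. The martingale property and \eqref{eq:clt} give
\[
-\Cov(\bar w,c_N)=\frac1{N^2}\sum_n\E(H_{n-1})_-\sim\frac23\varphi_0\sqrt{\frac\omega N}.
\]
By Theorem~\ref{thm:adaptive}, $B$ differs from this by $o(N^{-1/2})$. \qed

\end{document}
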